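# Eventual Monotonicity of Large-Stepsize SGD for the Cross-entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability of stochastic gradient descent (SGD) is commonly defined through descent in expectation, because a single minibatch may raise the training loss. For the cross-entropy loss on separable data, we show that this eventually stops happening. For every constant stepsize and batch size, almost surely there is a finite time after which *every possible minibatch strictly decreases the full training loss*. This holds for multiclass linear classifiers and for two-layer neural networks. For linear classifiers, we also determine how late the last increase can occur. With $n$ samples and margin $\gamma<1$, the worst-case time lies between $n^{4/\gamma^2-0.6}$ and $n^{4/\gamma^2+1+o(1)}$. For small margins and large stepsizes $\eta$, it is $\exp(\Theta(\eta/\gamma))$. Descent in expectation, by comparison, is known to set in after a time at most nearly linear in $n$ and in $\eta$.

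## 1 Introduction

On separable logistic regression, gradient descent (GD) with a large constant stepsize first oscillates and then decreases the loss monotonically (Wu et al., 2024). The length of the first phase, known as the edge of stability, is now well understood. For fixed sample size and margin, the last increase of the loss occurs within a time polylogarithmic in the stepsize (Crawshaw and Liu, 2026; Wen et al., 2026).

For SGD, the loss can also increase because of sampling noise. Emmanouilidis et al. (2026a) therefore regard pointwise descent as too strong a requirement, and replace it with the stochastic Lyapunov condition
$$\mathbb E[L(W_{t+1})\mid\mathcal F_t]\le L(W_t).$$
They identify a sublevel set $\mathcal S$ of the cross-entropy loss on which this condition holds, and prove that SGD enters it and returns to it after an exit. Emmanouilidis et al. (2026b) show that, with high probability, the iterates eventually stay in $\mathcal S$. Both analyses allow the realized loss to keep fluctuating inside $\mathcal S$. This suggests the following question:

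> *Does the training loss of SGD ever stop going up, and if so, when does it go up for the last time?*

We show that it does stop: the stable regime is followed by a *monotone regime*. Our contributions are as follows.

- For linear classifiers, we prove that with any stepsize and batch size, SGD eventually remains in the set where every minibatch decreases the loss. We give a dimension-free bound on the time this takes (Theorem 2.2).
- We show that the exponent of $n$ in this bound is optimal up to an additive constant smaller than $1.6$, already for two classes in the plane (Theorem 2.3).
- We show that the exponential dependence on $\eta/\gamma$ is necessary (Theorem 2.4). Large stepsizes can thus delay monotonicity exponentially for SGD, although they delay it only polylogarithmically for GD.
- We establish the monotone regime for two-layer networks, including all the activations listed by Emmanouilidis et al. (2026a) (Theorem 3.2).

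Appendix A discusses further related work and the origins of the techniques we use.

## 2 SGD for Cross-entropy Loss

Let $(x_i,y_i)_{i\le n}$ be samples with $x_i\in\mathbb R^d$ and $y_i\in[K]$, where $K\ge2$. For each of the $N=n(K-1)$ pairs $a=(i,j)$ with $j\ne y_i$, a predictor $f$ has the margin $M_a(W)=f(x_i;W)_{y_i}-f(x_i;W)_j$. The cross-entropy loss is
$$L(W)=\frac1n\sum_{i=1}^n\ell_i(W),\qquad \ell_i(W)=\ln\Big(1+\sum_{j\ne y_i}e^{-M_{(i,j)}(W)}\Big).$$
At each step, SGD draws a batch $\mathcal B_t$ of $b$ independent uniform indices and sets
$$W_{t+1}=W_t-\eta\, g_{\mathcal B_t}(W_t),\qquad g_{\mathcal B}=\frac1b\sum_{i\in\mathcal B}\nabla\ell_i. \tag{SGD}$$
We write $\mathcal F_t$ for the history before $\mathcal B_t$ is drawn. All norms are Euclidean or Frobenius.

### 2.1 Blanket Assumptions

Throughout, $\|x_i\|\le1$. In this section, $f(x;W)=W^\top x$ and $W_0=0$. Thus $M_a(W)=\langle W,z_a\rangle$, where $z_a=x_i(e_{y_i}-e_j)^\top$ has norm at most $\sqrt2$.

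**Assumption 2.1 (Separable data).** The maximum margin $\gamma=\max_{\|W\|=1}\min_a\langle W,z_a\rangle$ is positive. We denote the maximizer by $W_*$.

### 2.2 The Monotone Regime

Define the *monotone set* and the time of permanent entrance into it by
$$\mathcal M=\big\{W:\ L(W-\eta g_{\mathcal B}(W))<L(W)\ \text{ for every }\mathcal B\in[n]^b\big\},$$
$$T_{\rm mon}=\inf\{t:\ W_k\in\mathcal M\text{ for all }k\ge t\}.$$
From time $T_{\rm mon}$ on, the realized loss is strictly decreasing.

Unlike $\mathcal S$, the set $\mathcal M$ need not contain any sublevel set of the loss. For example, take two binary samples with $\langle z_1,z_2\rangle<0$, and weights with $M_2\gg M_1\gg1$. The loss is then arbitrarily small, yet a step on the second sample increases it. To prove monotonicity, one must therefore control the direction of the gradient along the trajectory.

**Theorem 2.2.** Let Assumption 2.1 hold. For any stepsize $\eta>0$ and batch size $b\ge1$, the iterates of (SGD) satisfy the following.

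1. **Large margin.** If $\gamma\ge1$, then $T_{\rm mon}=0$.
2. **Entrance to the monotone regime.** If $\gamma<1$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$T_{\rm mon}\le\frac n\eta\,N^{4/\gamma^2}\exp\Big(\frac{C\,\Gamma}{\gamma}\Big),\qquad \Gamma=1+\eta+\ln\frac{\ln(3N)}{\gamma\delta},$$
where $C$ is an absolute constant.

In particular, the loss increases only finitely many times almost surely.

The mechanism is geometric. At small loss, $-\nabla L$ is nearly proportional to the softmax average
$$v(W)=\frac{\sum_a e^{-M_a(W)}z_a}{\sum_a e^{-M_a(W)}},$$
and every SGD step is a nonnegative combination of the $z_a$. Hence all steps are descent steps once *$v$ itself separates the data*. A softmax average that fails to separate must have norm at least $\gamma/\sqrt{1-\gamma^2/2}$. We show that $\|v\|$ cannot stay this large for long, since the margins would otherwise outgrow their upper bound $\gamma\|W\|$.

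### 2.3 The Last Increase of the Loss

With the other parameters fixed, the bound of Theorem 2.2 is $n^{4/\gamma^2+1}$ times a power of $\ln n$. The next theorem shows that the leading term of this exponent is exact. Let
$$\chi(\gamma)=\frac1{1-\sqrt{1-\gamma^2/2}}=\frac4{\gamma^2}-\frac1{1+\sqrt{1-\gamma^2/2}}.$$
For $\gamma<1$, we have $\chi(\gamma)>4/\gamma^2-0.6$.

**Theorem 2.3 (Dependence on the sample size).** Fix $\gamma,\epsilon\in(0,1)$ and $\eta>0$. For all large $n$, there is a dataset of $n$ samples with $d=K=2$ and maximum margin $\gamma$ such that the following holds. For every batch size $b\le n^{1-\epsilon}$, with probability $1-o(1)$ as $n\to\infty$, some iteration $t\ge n^{\chi(\gamma)-\epsilon}$ satisfies
$$L(W_{t+1})\ge\Big(1+\frac{n^{1-\epsilon}}{b\,t}\Big)L(W_t).$$

A loss that decays like $1/t$ falls by a fraction of about $1/t$ per step. On that scale, this one increase undoes $n^{1-\epsilon}/b$ steps of progress. The theorem also shows that the threshold $\gamma=1$ is exact. At or above it the loss never increases, whereas just below it an increase can occur after $n^{3.4}$ steps.

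**Theorem 2.4 (Dependence on the stepsize).** Fix $\gamma\in(0,1/40]$ and $\delta\in(0,1)$. There is a dataset with $d=3$, $K=2$ and maximum margin $\gamma$ such that the following holds. For $b=1$ and all large $\eta$, with probability at least $1-\delta$, the loss increases at some iteration $t\ge e^{\eta/(30\gamma)}$.

This matches the factor $e^{C\eta/\gamma}$ in Theorem 2.2 up to the constant in the exponent. On the same dataset, GD is monotone after $O(\ln\eta)$ steps (Wen et al., 2026), and SGD is permanently stable after $\tilde O(\eta)$ steps with high probability (Emmanouilidis et al., 2026b).

## 3 The Monotone Regime for Two-Layer Neural Networks

We now consider the network studied by Emmanouilidis et al. (2026a),
$$f(x;W)=\frac1m\sum_{r=1}^m s_r\,\phi(x^\top W^{(r)}),\qquad W^{(r)}\in\mathbb R^{d\times K},$$
with fixed signs $s_r\in\{\pm1\}$. It is trained by SGD with stepsize $m\eta$, and we define $\mathcal M$ and $T_{\rm mon}$ with this stepsize.

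**Assumption 3.1 (Activation function conditions).** The function $\phi$ has a Lipschitz derivative, and there are constants $c_\pm$ such that $\phi'(z)=c_\pm+O(z^{-2})$ as $z\to\pm\infty$.

This assumption holds for GELU, Softplus, SiLU, Huberized ReLU, tanh, sigmoid and their leaky versions, whose derivatives approach their limits at least exponentially fast.

**Theorem 3.2.** Let Assumption 3.1 hold. For any width, initialization, stepsize and batch size, the iterates of SGD satisfy the following.

1. **Arbitrary data.** Almost surely on the event
$$\Big\{\|W_t\|\to\infty,\ \ \liminf_{t\to\infty}\ \min_a M_a(W_t)/\|W_t\|>0\Big\},$$
we have $T_{\rm mon}<\infty$.
2. **Separable data.** If Assumption 2.1 holds and $\alpha\le\phi'\le1$ for some $\alpha>1/(1+\gamma)$, then $T_{\rm mon}<\infty$ almost surely.

The first part says that a network that keeps a positive normalized margin eventually trains monotonically, even if the data are not linearly separable. The second part uses the derivative condition of Emmanouilidis et al. (2026a) and assumes nothing about the trajectory. Convexity is unavailable here, so the proof uses the fact that the network is piecewise linear at large scales.

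## 4 Conclusion

On separable data, constant-stepsize SGD for the cross-entropy loss eventually becomes a descent method. This transition is governed by the direction of the gradient, and it can occur far later than the entrance to the stable set. Two questions remain open. We locate the worst-case exponent of $n$ in $[\chi(\gamma),\,4/\gamma^2+1]$ but do not determine it exactly, and our result for networks gives no bound on the time.

# Supplemental Material

## A Additional Related Work

**Large-stepsize methods.** Lemma B.2 adapts the shifted comparator of Wu et al. (2024) and Emmanouilidis et al. (2026a), which builds on the perceptron argument of Novikoff (1962). The supermartingale step in Lemma B.3 is the idea behind the permanent stability theorem of Emmanouilidis et al. (2026b). The first phase in the proof of Theorem 2.4 uses the perceptron limit of large steps, studied for GD by Tyurin (2025).

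**Implicit bias for linear classifiers.** Nacson et al. (2019) study binary SGD with small stepsizes. They prove that the increments are square summable. For almost every dataset whose support vectors span the data, they also prove that $w_t-\hat w\ln t$ converges, where $\hat w$ is the hard-margin solution. In that special case, eventual monotonicity could be deduced from their result and Lemma B.1, though without a bound on the time.

For full-batch GD, Ji and Telgarsky (2021) show that the gradient of the smoothed margin has nonincreasing norm and converges at an explicit rate. We use an approximate stochastic version of the first fact. They also use repeated samples to slow down directional convergence. Our construction for Theorem 2.3 adds a chain of samples that rotates the gradient, and we follow its trajectory with a version of the residual potential of Soudry et al. (2018).

**Neural networks.** The smoothed margin and its normalized monotonicity come from Lyu and Li (2020). Directional convergence and alignment for deterministic training are studied by Ji and Telgarsky (2020) and Cai et al. (2025) under definability assumptions. Schechtman and Schreuder (2025) characterize the limiting directions of SGD on homogeneous networks, on an event like the one in Theorem 3.2.

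To our knowledge, no earlier work establishes eventual monotonicity of the realized SGD loss in these settings or bounds the time of its last increase. The proofs below use only standard martingale inequalities as outside results.

## B Proofs for Cross-entropy Loss

### B.1 Notation

Sections B.1 and B.2 apply to any margins $M_a$ whose gradients are bounded and Lipschitz. The constants $c,C$, and those in $O(\cdot)$, depend only on these two bounds. For linear classifiers they are absolute. Set $\bar\eta=1+\eta$ and
$$Z=\sum_a e^{-M_a},\qquad \psi=-\ln Z,\qquad q_a=\frac{e^{-M_a}}Z,\qquad v=\nabla\psi=\sum_a q_a\nabla M_a,\qquad h=\frac{\eta Z}n.$$
A subscript $t$ denotes evaluation at $W_t$. The field $v$ is bounded and Lipschitz. We also have $L\le Z/n$, $\psi\le\min_aM_a$, and
$$\sum_a q_aM_a-\psi=\sum_a q_a\ln(1/q_a)\in[0,\ln N]. \tag{1}$$

For $a=(i,j)$, let $p_a$ be the softmax probability of class $j$ on sample $i$. Then
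$$-\nabla L=\frac1n\sum_a p_a\nabla M_a,\qquad \frac{e^{-M_a}}{1+Z}\le p_a\le e^{-M_a}.$$
An SGD step has the form $\Delta=\sum_a\omega_a\nabla M_a$, where $\omega_a$ is $\eta p_a$ times the fraction of the batch equal to $i$. Its total weight $\omega=\sum_a\omega_a$ satisfies $0<\omega\le\eta\min\{1,Z\}$. Averaging over the batch gives
$$\frac h{1+Z}\le\mathbb E\,\omega\le h,\qquad \mathbb E\,\Delta=h\big(v+O(Z)\big),\qquad \mathbb E\|\Delta\|^2\le C\eta hZ. \tag{2}$$

### B.2 Preparatory Lemmas

**Lemma B.1 (One-step expansion).** There are $c_0,C_0>0$ such that, if $\bar\eta Z(W)\le c_0$, every batch satisfies
$$\Big|L(W+\Delta)-L(W)+\frac Zn\langle v,\Delta\rangle\Big|\le\frac Zn\,C_0\bar\eta Z\omega, \tag{3}$$
$$Z(W+\Delta)\le Z\big(1-\langle v,\Delta\rangle+C_0\bar\eta Z\omega\big). \tag{4}$$
If in addition $\min_a\langle v,\nabla M_a\rangle>C_0\bar\eta Z$, then $W\in\mathcal M$.

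*Proof.* We have $\|\Delta\|\le C\omega\le C\eta Z$. At any point $W'$ of the segment $[W,W+\Delta]$, both $e^{-M_a(W')}$ and $p_a(W')$ therefore equal $e^{-M_a(W)}(1+O(\bar\eta Z))$. Also $\nabla M_a(W')=\nabla M_a(W)+O(\eta Z)$. Hence both $-n\nabla L(W')$ and $-\nabla Z(W')$ equal $Zv+O(\bar\eta Z^2)$. Integrating along the segment gives (3) and (4). The last claim follows from (3) and $\langle v,\Delta\rangle\ge\omega\min_a\langle v,\nabla M_a\rangle$. ∎

**Lemma B.2 (Entrance to a low level).** Suppose there are a unit vector $W_*$ and constants $\gamma>0$, $\kappa\ge0$ such that, for all $a$ and $W$,
$$\|\nabla M_a\|\le\sqrt2,\qquad \langle\nabla M_a,W\rangle\le M_a+2\kappa,\qquad \langle\nabla M_a,W_*\rangle\ge\gamma.$$
Then for every $\lambda\in(0,1]$, the time $\tau=\inf\{t:Z_t\le\lambda\}$ is almost surely finite. If $W_0=0$ and $\kappa=0$, then with probability at least $1-\delta/2$,
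$$\tau\le t_0:=\frac{4n\big(\ln(4N/\lambda)+\eta+1\big)^2}{\eta\lambda\gamma^2\delta},\qquad \gamma\|W_\tau\|\le2\ln N+2\ln\frac{\eta t_0}n+2\eta+4.$$

*Proof.* For $A\ge0$, let $U=(A+2\kappa+\eta+1)W_*/\gamma$. We have $\|\Delta\|^2\le2\eta\omega$ and $p_a(M_a-A)\le e^{-M_a}(M_a-A)_+\le e^{-A}$. Thus every step satisfies
$$\|W_{t+1}-U\|^2-\|W_t-U\|^2\le2\sum_a\omega_a(M_a-A)-2\omega\le2\eta(K-1)e^{-A}-2\omega. \tag{5}$$

First take $A=\ln(4N/\lambda)$. Before time $\tau$, (2) gives $\mathbb E\,\omega\ge\eta\lambda/(2n)$, so the right side of (5) has conditional mean at most $-\eta\lambda/(2n)$. Optional stopping yields $\mathbb E\,\tau\le2n\|W_0-U\|^2/(\eta\lambda)$. This proves finiteness, and Markov's inequality gives the bound on $\tau$.

Next take $A=\ln(\eta(K-1)t_0)$. On $\{\tau\le t_0\}$, summing (5) gives $\|W_\tau-U\|^2\le\|U\|^2+2$. Hence $\|W_\tau\|\le2\|U\|+\sqrt2$, which gives the last bound because $\gamma\le\sqrt2$. ∎

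**Lemma B.3 (Averaging).** There is $c_1>0$ with the following property. Let $\tau$ be a finite stopping time, let $g\in(0,1]$, and set
$$\zeta=\inf\{t\ge\tau:\ \bar\eta Z_t>c_1g^2\ \text{ or }\ \|v_t\|<g\}.$$
For a possibly vector-valued function $F$ with bounded and Lipschitz derivative, define
$$e_t(F)=F(W_t)-F(W_\tau)-\sum_{k=\tau}^{t-1}h_k\,DF(W_k)\,v_k.$$

1. Almost surely on $\{\zeta=\infty\}$, the sequence $e_t(F)$ converges.
2. If $\|v\|\ge g$ everywhere and $\epsilon\in(0,1]$, then
$$\mathbb P\Big(\zeta<\infty\ \text{ or }\ \sup_{t\ge\tau}\|e_t(F)\|>\epsilon\ \Big|\ \mathcal F_\tau\Big)\le\frac{C\bar\eta Z_\tau}{g^2\epsilon^2},$$
where $C$ also depends on the two bounds for $DF$.
3. Let $\bar\psi_t=\psi_\tau+\sum_{k=\tau}^{t-1}h_k\|v_k\|^2$. If $\zeta=\infty$ and $\sup_t|e_t(\psi)|\le D$, then for all $t\ge\tau$,
$$g^2e^{-D}\,\frac{\eta(t-\tau)}n\le e^{\bar\psi_t}-e^{\psi_\tau}\le Ce^{D}\,\frac{\eta(t-\tau)}n. \tag{6}$$

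*Proof.* Take $c_1$ small. For $\tau\le t<\zeta$, (2) and (4) give
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-h_tZ_t\big(g^2-C\bar\eta Z_t\big)\le Z_t-\tfrac12g^2h_tZ_t.$$
Thus $(Z_{t\wedge\zeta})_{t\ge\tau}$ is a nonnegative supermartingale, and
$$\mathbb E\Big[\sum_{\tau\le t<\zeta}h_tZ_t\ \Big|\ \mathcal F_\tau\Big]\le\frac{2Z_\tau}{g^2}. \tag{7}$$

By Taylor's formula and (2), the increment of $e_t(F)$ is the martingale difference $DF(W_t)(\Delta_t-\mathbb E[\Delta_t\mid\mathcal F_t])$ plus a remainder of norm at most $C(h_tZ_t+\|\Delta_t\|^2)$. Stop both parts at $\zeta$. By (2) and (7), the total variance of the martingale and the expected sum of the norms of the remainders are each at most $C\bar\eta Z_\tau/g^2$, conditionally on $\mathcal F_\tau$.

Part 1 now follows from martingale convergence. For part 2, the maximal inequality for $Z_{t\wedge\zeta}$ gives $\mathbb P(\zeta<\infty\mid\mathcal F_\tau)\le\bar\eta Z_\tau/(c_1g^2)$. Doob's $L^2$ inequality controls the martingale, and Markov's inequality controls the remainders.

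For part 3, note that $h_t\le c_1$. Hence $e^{\bar\psi_{t+1}}-e^{\bar\psi_t}$ lies between $g^2h_te^{\bar\psi_t}$ and $Ch_te^{\bar\psi_t}$. Since $h_te^{\bar\psi_t}=(\eta/n)e^{-e_t(\psi)}$, summing gives (6). ∎

### B.3 Proofs for the Monotone Regime

We return to linear classifiers. If two vectors $z,z'$ both have inner product at least $\gamma$ with $W_*$, then decomposing them along $W_*$ gives
$$\langle z,z'\rangle\ge\gamma^2-\sqrt{(\|z\|^2-\gamma^2)(\|z'\|^2-\gamma^2)}. \tag{8}$$
This applies to each $z_a$ and to $v$. Note also that $\gamma\le\|v\|\le\sqrt2$.

#### Proof of Theorem 2.2

If $\gamma\ge1$, then (8) gives $\langle z_a,z_{a'}\rangle\ge0$ for all $a,a'$. Every step then weakly increases all margins and strictly increases those of the sampled pairs. This proves part 1.

Now let $\gamma<1$. For a small absolute constant $c$, set
$$\epsilon=\frac{\gamma^6}{128\ln(3N)},\qquad \lambda=\frac{c\,\delta\gamma^2\epsilon^2}{\bar\eta},\qquad \tau=\inf\{t:Z_t\le\lambda\}.$$
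Then $\ln(1/\lambda)\le C\Gamma$ and $\ln(\eta t_0/n)\le C\Gamma$.

**Step 1: a good event.** Apply Lemma B.3 with $g=\gamma$ to the functions $W$, $\psi(W)$ and $\|v(W)\|^2$. Their first and second derivatives are bounded by absolute constants, because the derivatives of $\psi$ are, up to sign, cumulants of the bounded vectors $z_a$ under $q$. Together with Lemma B.2, this gives an event of probability at least $1-\delta$ on which
$$\tau\le t_0,\qquad \gamma\|W_\tau\|\le2\ln N+C\Gamma,\qquad \zeta=\infty,$$
and all three errors $e_t$ have norm at most $\epsilon$ for every $t\ge\tau$.

We work on this event. With $\bar W_t=W_\tau+\sum_{k=\tau}^{t-1}h_kv_k$, we have
$$\|W_t-\bar W_t\|\le\epsilon,\qquad |\psi_t-\bar\psi_t|\le\epsilon,\qquad Z_t\le e\lambda.$$
Suppose that $T\ge\tau$ and $W_T\notin\mathcal M$. It suffices to bound $T$.

**Step 2: the norm of $v$ is large until time $T$.** By Lemma B.1, some $a$ satisfies $\langle v_T,z_a\rangle\le C_0\bar\eta Z_T\le\epsilon$. Inequality (8) then gives
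$$\|v_T\|^2\ge\gamma^2+\frac{(\gamma^2-\epsilon)^2}{2-\gamma^2}\ge\frac{\gamma^2}{1-\gamma^2/2}-2\epsilon.$$
Since $\psi$ is concave, the derivative of $\|v\|^2$ in the direction $v$ is $2\langle v,\nabla^2\psi\,v\rangle\le0$. The bound on $e_t(\|v\|^2)$ therefore gives $\|v_t\|^2\ge\|v_T\|^2-2\epsilon$ for $\tau\le t\le T$. For these $t$,
$$\frac{\gamma^2}{\|v_t\|^2}\le\Big(1-\frac{\gamma^2}2\Big)\Big(1+\frac{8\epsilon}{\gamma^2}\Big)\le1-s,\qquad s:=\frac{\gamma^2}2-\frac{8\epsilon}{\gamma^2}. \tag{9}$$
Our choice of $\epsilon$ ensures that $s\ge\gamma^2/4$ and $2/s\le4/\gamma^2+1/\ln(3N)$.

**Step 3: the weights grow slowly.** Let $\Psi_t=\bar\psi_t+\ln N+3\epsilon$, which is positive and increasing. By (1), $\langle\bar W_t,v_t\rangle\le\Psi_t$. Since $\Psi_{t+1}-\Psi_t=h_t\|v_t\|^2$,
$$\|\bar W_{t+1}\|^2-\|\bar W_t\|^2\le h_t\big(2\Psi_t+h_t\|v_t\|^2\big)=\frac{\Psi_{t+1}^2-\Psi_t^2}{\|v_t\|^2}.$$
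Summing and using (9), we obtain
$$\gamma^2\|\bar W_T\|^2\le\gamma^2\|W_\tau\|^2+(1-s)(\Psi_T^2-\Psi_\tau^2). \tag{10}$$

**Step 4: comparison with the maximum margin.** Set $\Lambda=\ln N+5\epsilon$ and $x=\Psi_T-\Lambda=\bar\psi_T-2\epsilon$. Since $\psi_\tau\ge\ln(1/\lambda)\ge2\epsilon$, we have $\Psi_\tau\ge\Lambda$ and $x\ge0$. The definition of $\gamma$ gives $\psi_T\le\gamma\|W_T\|$, so $x\le\gamma\|\bar W_T\|$. Substituting into (10) yields
$$sx^2\le2(1-s)\Lambda x+(2\Lambda+C\Gamma)^2.$$
We solve this quadratic inequality, then use the triangle inequality in $\mathbb R^2$ and the identity $(1-s)^2+4s=(1+s)^2$:
$$sx\le(1-s)\Lambda+\sqrt{(1-s)^2\Lambda^2+s(2\Lambda+C\Gamma)^2}\le2\Lambda+\sqrt s\,C\Gamma.$$
Therefore $\bar\psi_T\le(4/\gamma^2)\ln N+C\Gamma/\gamma$. Finally, (6) gives
$$T\le t_0+\frac{e\,n}{\gamma^2\eta}\,e^{\bar\psi_T}.$$
Enlarging $C$ proves part 2. ∎

### B.4 Proofs for the Last Increase of the Loss

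For $K=2$, a vector $z\in\mathbb R^d$ with $\|z\|\le\sqrt2$ encodes the sample $(z/\sqrt2,1)$, or equivalently $(-z/\sqrt2,2)$. Under the isometry $w\mapsto w(e_1-e_2)^\top/\sqrt2$, its margin is $\langle w,z\rangle$, and (SGD) becomes
$$w_{t+1}=w_t+\frac\eta b\sum_{z\in\mathcal B_t}\frac z{1+e^{\langle w_t,z\rangle}}.$$
Suppose all the vectors have first coordinate at least $\gamma$, and their convex hull contains $(\gamma,0,\dots,0)$. Then the maximum margin is exactly $\gamma$. In this subsection, constants may depend on all parameters that the theorem keeps fixed.

#### Proof of Theorem 2.3

In our construction, one frequent sample dominates the gradient until time about $n^{\chi(\gamma)}$. A chain of rarer samples then rotates the gradient until it no longer separates the data.

**Step 1: the vectors.** Write $\gamma=\sqrt2\sin\theta$ with $0<\theta<\pi/4$, so that $\chi(\gamma)=1/(1-\cos\theta)>3$. For $\theta'\in(\theta,\pi/4)$ and a positive integer $k$, define
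$$z_j=r_j\Big(\cos\frac{j\theta'}k,\ \sin\frac{j\theta'}k\Big),\qquad r_j=\frac{\gamma}{\cos\theta'\,\cos^{2(k-j)}(\theta'/k)},\qquad 0\le j\le k,$$
and $z_*=\sqrt2(\sin\theta,-\cos\theta)$. As $k\to\infty$, $r_0\to\gamma/\cos\theta'<\sqrt2$. We can therefore fix $\theta'$ close to $\theta$, $k$ large and $\nu\in(0,\epsilon/4)$ small so that $r_0\le\sqrt2$ and
$$u_1:=\frac{1-\nu}{1-\gamma/r_0}>\max\{3,\ \chi(\gamma)-\epsilon\}.$$

All first coordinates are at least $\gamma$, with equality for $z_k$ and $z_*$. These two vectors lie on opposite sides of the first axis, so the maximum margin is $\gamma$. Moreover,
$$r_0>\dots>r_k,\qquad \langle z_j,z_{j+1}\rangle>r_{j+1}^2,\qquad \langle z_k,z_*\rangle<0. \tag{11}$$

**Step 2: the reference path and the multiplicities.** Let $u_0=0$ and $u_{j+1}=u_j+\mu^j$ for $1\le j\le k$, where $\mu>0$ is small. Let $P:[0,u_{k+1}]\to\mathbb R^2$ be the continuous path with $P(0)=0$ and $P'=z_j/r_j^2$ on $[u_j,u_{j+1}]$. Define
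$$d_j(u)=u-\langle P(u),z_j\rangle\qquad\text{for }j\in\{0,\dots,k,*\},$$
and set $s_j=d_j(u_j)$ for $0\le j\le k$, and $s_*=1$.

For $0\le j\le k$, (11) shows that $d_j$ is strictly increasing before $u_j$ and constant on $[u_j,u_{j+1}]$. If $j<k$, it then decreases at a fixed rate on an interval of length $\mu^{j+1}$, and afterwards changes by $O(\mu^{j+2})$. Also $d_j(u_1)\le1-\nu$ for every $j$, with equality for $j=*$, and every $d_j$ changes by $O(\mu)$ after $u_1$. We can thus fix $\mu$ so that:

- $s_0=0$, and $0<s_j<1$ for $1\le j\le k$;
- for $0\le j\le k$, we have $d_j\le s_j$, with equality exactly on $[u_j,u_{j+1}]$;
- $d_*<1$ everywhere, and $d_*(u_{k+1})\ge1-2\nu$.

The dataset contains one copy of $z_*$ and $\lceil n^{1-s_j}\rceil$ copies of $z_j$ for $1\le j\le k$. All remaining samples equal $z_0$. For large $n$, each frequency $\pi_j$ lies in $[\tfrac12n^{-s_j},2n^{-s_j}]$.

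Let $T=\lfloor n^{u_{k+1}}\rfloor$. For $1\le t\le T$, put $u=\ln t/\ln n$ and $P_t=(\ln n)P(u)$. Then
$$\tfrac12\,n^{d_j(u)-s_j}\le t\,\pi_j\,e^{-\langle P_t,z_j\rangle}\le2\,n^{d_j(u)-s_j}\le2. \tag{12}$$

**Step 3: SGD follows the path.** We can write $P_{t+1}-P_t=\sum_j\beta_{t,j}z_j$ with $0\le\beta_{t,j}\le1/(\gamma^2t)$. Here $\beta_{t,*}=0$, and $\beta_{t,j}>0$ only if $[t,t+1]$ meets $[n^{u_j},n^{u_{j+1}}]$.

Set $D_t=w_t-P_t$, $\xi_j=\langle D_t,z_j\rangle$ and $p_j=1/(1+e^{\langle w_t,z_j\rangle})$. Since $\|\Delta\|^2\le2\eta\omega$, for every batch size we have
$$\mathbb E\big[\|D_{t+1}\|^2\mid\mathcal F_t\big]\le\|D_t\|^2+2\sum_j\Big[\eta\pi_jp_j(\xi_j+2\eta)-\beta_{t,j}\xi_j\Big]+\frac C{t^2}.$$

We claim that each bracket is at most $C/t$ once $t$ exceeds a constant $t_1$. By (12), $t\pi_jp_j\le2e^{-\xi_j}$, so the first term in the bracket is always at most $C/t$. This proves the claim when $\beta_{t,j}=0$ or $\xi_j\ge-B$, for any constant $B$.

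Suppose instead that $\beta_{t,j}>0$ and $\xi_j<-B$. Then $u$ is within $1/\ln n$ of $[u_j,u_{j+1}]$, so $n^{d_j(u)-s_j}\ge c$. Also $t\pi_j\ge\min\{t,n\}/2$, because either $j=0$, or $t\ge n^{u_1}-1\ge n^2$. Using $p_j\ge\frac12\min\{1,e^{-\langle w_t,z_j\rangle}\}$ and (12), we obtain
$$t\pi_jp_j\ge\tfrac14\min\{t,\ n,\ ce^{B}\}\ge\frac2{\eta\gamma^2}$$
when $t_1$, $B\ge4\eta$ and $n$ are large enough. Since $\xi_j+2\eta\le\xi_j/2<0$, the bracket is at most $\xi_j/(\gamma^2t)-\beta_{t,j}\xi_j\le0$. This proves the claim.

Consequently, $\|D_t\|^2+C\sum_{l=t}^T1/l$ is a nonnegative supermartingale on $[t_1,T]$, with initial value $O(\ln n)$. By the maximal inequality, with probability $1-O((\ln n)^{-1/3})$,
$$\max_{t_1\le t\le T}\|D_t\|\le(\ln n)^{2/3}.$$

On this event, (12) gives, uniformly over $t\in[T/2,T]$,
$$n\pi_j\,e^{-\langle w_t,z_j\rangle}=\frac nt\,n^{d_j(u_{k+1})-s_j+o(1)}.$$
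The constant $d_j(u_{k+1})-s_j$ is zero for $j=k$ and negative for all other $j$. For $j=*$, it is at least $-2\nu$. Hence
$$v_t=z_k+o(1),\qquad Z_t=\frac{n^{1+o(1)}}t=o(1),\qquad e^{-\langle w_t,z_*\rangle}\ge n^{-2\nu-o(1)}Z_t. \tag{13}$$

**Step 4: the increase.** Since $T\ge n^3$, with probability $1-o(1)$ some batch in $[T/2,T]$ contains $z_*$. Let $t$ be the first such time. Condition on $t$, on the past, and on the positions of $z_*$ in this batch. The other entries are uniform over the other $n-1$ samples. The sum of $e^{-\langle w_t,z\rangle}$ over these entries therefore has mean at most $bZ_t/(n-1)\le2n^{-\epsilon}Z_t$. By Markov's inequality, it is at most $n^{-3\nu}Z_t$ with probability $1-o(1)$.

By (13), the sample $z_*$ then dominates the step:
$$\Delta_t=\omega\big(z_*+o(1)\big),\qquad \omega\ge\frac{n^{1-2\nu-o(1)}}{b\,t}.$$
Combining (3), (11) and (13), we conclude that
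$$L(W_{t+1})-L(W_t)\ge\frac{Z_t}n\,\omega\big(-\langle z_k,z_*\rangle-o(1)\big)\ge\frac{n^{1-\epsilon}}{b\,t}\,L(W_t).$$
Finally, $t\ge T/2\ge n^{\chi(\gamma)-\epsilon}$ for large $n$. ∎

#### Proof of Theorem 2.4

Choose an integer $k$ such that $\rho=1/(2\sqrt k)\in[2\gamma,3\gamma]$, and let
$$z_\pm=(\rho,\rho,\pm1),\qquad z_1=(\gamma,-2\gamma^2,0),\qquad z_*=(\gamma,1,0).$$
The maximum margin is $\gamma$, and $\langle z_1,z_*\rangle=-\gamma^2$.

Choose $t_1$ so that $t_1$ fair signs contain at least $k$ sign changes with probability at least $1-\delta/4$. The dataset has one copy each of $z_1$ and $z_*$, and equally many copies of $z_+$ and $z_-$. We take enough copies that the first $t_1$ draws avoid $z_1$ and $z_*$ with probability at least $1-\delta/4$. With probability at least $1-\delta/2$, these draws then consist only of $z_\pm$ and change sign at least $k$ times. Fix one of the finitely many such sequences, and let $\eta\to\infty$.

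**The perceptron phase.** We claim that after $r\le k$ sign changes,
$$w_t/\eta\to\big((r+\tfrac12)\rho,\ (r+\tfrac12)\rho,\ \pm\tfrac12\big),$$
where the last sign is that of the latest draw. This holds after the first step. At this limit point, the sample of the same sign has positive margin, so drawing it changes $w_t/\eta$ by $o(1)$. The sample of the opposite sign has margin $(r+\frac12-k)/(2k)$. For $r<k$ this is negative, so drawing it adds $z_\mp+o(1)$ to $w_t/\eta$. The claim follows by induction.

For $r=k$, all four margins at the limit point are positive, and the smallest is below $1$. Later draws up to time $t_1$ do not change the limit. Denoting coordinates by superscripts, we obtain for some $c\in(0,1)$
$$w_{t_1}^{(2)}\ge\frac\eta{12\gamma}-o(\eta),\qquad |w_{t_1}^{(3)}|=\frac\eta2+o(\eta),\qquad \psi_{t_1}=(c+o(1))\eta.$$

**The slow phase.** Apply Lemma B.3 with $\tau=t_1$, $g=\gamma$ and $\epsilon=1$ to the functions $w$ and $\psi$. Since $\bar\eta Z_{t_1}\to0$, with probability $1-o(1)$ we have $\zeta=\infty$ and both errors stay at most $1$.

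Let $H=\eta/(30\gamma)\ge4\eta/3$ and $T=\lceil e^H\rceil$. By (6), both $\psi_t$ and $\bar\psi_t$ equal $H+o(\eta)$ uniformly on $[T,2T]$. Now $v^{(2)}\ge-2\gamma^2$ and $\gamma^2\sum_{l=t_1}^{t-1}h_l\le\bar\psi_t$. On this interval, therefore,
$$w_t^{(2)}\ge\frac\eta{12\gamma}-2H-o(\eta)=\frac H2-o(\eta).$$

Since $z_+$ and $z_-$ are equally frequent, $v_t^{(3)}$ and $w_t^{(3)}$ have opposite signs. The averaged coordinate $w_{t_1}^{(3)}+\sum_{l=t_1}^{t-1}h_lv_l^{(3)}$ is within $1$ of $w_t^{(3)}$. It thus steps towards zero whenever its absolute value exceeds $1$, and each step has size at most $1$. Hence $|w_t^{(3)}|\le\eta$ for all $t\ge t_1$.

On $[T,2T]$, we have $\psi_t\le M_1\le\gamma w_t^{(1)}$, and so
$$M_*-M_1\ge w_t^{(2)}\to\infty,\qquad M_\pm-M_1\ge M_1-\eta\ge\psi_t-\eta\to\infty.$$
It follows that $v_t=z_1+o(1)$ throughout this interval. By (3), every draw of $z_*$ in it increases the loss, and such a draw occurs with probability $1-o(1)$. ∎

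## C Proofs for Two-Layer Neural Networks

### C.1 Notation

We use $W/\sqrt m$ as the parameter and keep calling it $W$. In these coordinates, the algorithm is (SGD) with stepsize $\eta$. Each margin has the form
$$M_a(W)=\sum_{\xi\in\Xi}\beta_{a,\xi}\,\phi(\langle\xi,W\rangle),$$
where the finite set $\Xi$ lists the preactivations and the $\beta_{a,\xi}$ are constants.

By Assumption 3.1, $\phi'$ is bounded, $\phi(z)=c_{\operatorname{sign}z}\,z+O(1)$, and $\kappa:=\sup_z|\phi(z)-z\phi'(z)|$ is finite. Thus Sections B.1 and B.2 apply, and $|\langle\nabla M_a,W\rangle-M_a|\le2\kappa$. Together with (1), this gives
$$|\langle v(W),W\rangle-\psi(W)|\le\ln N+2\kappa. \tag{14}$$

### C.2 Preparatory Lemma

**Lemma C.1.** Almost surely on the event $\mathcal E=\{Z_t\to0,\ \liminf_t\|v_t\|>0\}$,
$$\liminf_{t\to\infty}\ \min_a\ \langle v_t,\nabla M_a(W_t)\rangle>0.$$

*Proof.* On $\mathcal E$, the time $\zeta$ of Lemma B.3 is infinite for some integer $\tau$ and rational $g$. There are countably many such choices, so we may assume that $e_t(W)$ and $e_t(\psi)$ converge. The rest of the argument is deterministic, and its constants may depend on the trajectory.

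For $t>\tau$, set
$$\sigma_t=\sum_{k=\tau}^{t-1}h_k,\qquad S_t=\sum_{k=\tau}^{t-1}h_kv_k,\qquad I_t=\sum_{k=\tau}^{t-1}h_k\|v_k\|^2,\qquad X_t=\frac{S_t}{\sigma_t}.$$
By (6), $h_t$ is of order $1/t$, so $\sigma_t\to\infty$. We have $W_t=S_t+O(1)$ and $\psi_t=I_t+O(1)$. Hence (14) gives
$$\langle v_t,S_t\rangle=I_t+O(1). \tag{15}$$

**Step 1: subsequential alignment.** Let $\theta_t=h_t/\sigma_{t+1}$, so that $X_{t+1}=X_t+\theta_t(v_t-X_t)$. We have $\theta_t\to0$ and $\sum_t\theta_t=\infty$. Also $\sum_t\theta_t/\sigma_t<\infty$, since this sum telescopes.

The sequence $E_t=I_t/\sigma_t-\frac12\|X_t\|^2$ is bounded, and direct expansion gives
$$E_{t+1}-E_t=\theta_t\Big(1-\frac{\theta_t}2\Big)\|v_t-X_t\|^2+\frac{\theta_t}{\sigma_t}\big(\langle v_t,S_t\rangle-I_t\big).$$
By (15), it follows that $\sum_t\theta_t\|v_t-X_t\|^2<\infty$.

Let $U$ be a limit point of the bounded sequence $X_t$. We claim that $(X_t,v_t)\to(U,U)$ along a subsequence. Otherwise there is $\epsilon>0$ such that, for large $t$, $\|X_t-U\|\le2\epsilon$ implies $\|v_t-X_t\|\ge\epsilon$. The sums of $\theta_t$ and of $\|X_{t+1}-X_t\|$ over the times spent in this ball are then finite. Since $X_t$ comes within $\epsilon$ of $U$ infinitely often, it eventually stays in the ball. This contradicts $\sum_t\theta_t=\infty$.

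**Step 2: $X_t$ converges.** For a limit point $U$, define
$$G_a=\sum_{\xi:\,\langle\xi,U\rangle\ne0}\beta_{a,\xi}\,c_{\operatorname{sign}\langle\xi,U\rangle}\,\xi,\qquad H_a=\langle G_a,U\rangle,\qquad \mathcal A=\operatorname*{argmin}_aH_a.$$
Let $\Pi$ be the orthogonal projection onto the subspace orthogonal to every $\xi$ with $\langle\xi,U\rangle=0$ and to every difference $G_a-G_{a'}$ with $a,a'\in\mathcal A$. Then $\Pi U=U$, and $\Pi G_a$ is the same for all $a\in\mathcal A$.

Along the subsequence from Step 1, $M_a(W_t)/\sigma_t\to H_a$, so $q_a\to0$ for $a\notin\mathcal A$. Also $\Pi\nabla M_a(W_t)\to\Pi G_a$. Therefore
$$U=\lim\Pi v_t=\Pi G_a\quad\text{for }a\in\mathcal A,\qquad\text{and hence}\qquad \min_aH_a=\|U\|^2. \tag{16}$$
In particular, $U$ is determined by $\mathcal A$ and the signs of the $\langle\xi,U\rangle$, so there are finitely many limit points. Since $X_{t+1}-X_t\to0$, the sequence $X_t$ converges to one of them, which we again call $U$.

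**Step 3: the deviations are square summable.** Set
$$u_t=v_t-U,\qquad Y_t=\sum_{k=\tau}^{t-1}h_ku_k=o(\sigma_t),\qquad Q_t=\sum_{k=\tau}^{t-1}h_k\|u_k\|^2,\qquad R_t=\sum_{k=\tau}^{t-1}h_k\|u_k\|.$$
Every preactivation with $\langle\xi,U\rangle\ne0$ grows linearly in $\sigma_t$. Assumption 3.1 therefore gives
$$\langle\nabla M_a(W_t),U\rangle=H_a+O(\sigma_t^{-2}). \tag{17}$$
The weights $q_a$ with $a\notin\mathcal A$ are exponentially small in $\sigma_t$. By (16) and (17), $\langle u_t,U\rangle=O(\sigma_t^{-2})$. Since $\sum_th_t/\sigma_t^2<\infty$, also $\langle Y_t,U\rangle=O(1)$.

Substituting $v_t=U+u_t$, $S_t=\sigma_tU+Y_t$ and $I_t=\sigma_t\|U\|^2+2\langle Y_t,U\rangle+Q_t$ into (15), we find a constant $B>0$ such that
$$Q_t-B\le\langle u_t,Y_t\rangle\le\|u_t\|R_t\qquad\text{for all }t>\tau. \tag{18}$$

Suppose that $Q_t>B$ at some time. From then on, $\mu_t=(Q_t-B)/R_t$ is positive, and $\mu_t\le\|u_t\|$ by (18). Moreover,
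$$\mu_{t+1}=\frac{R_t\,\mu_t+h_t\|u_t\|\cdot\|u_t\|}{R_t+h_t\|u_t\|}\ge\mu_t.$$
So $\|u_t\|$ is bounded away from zero, and $Q_t$ grows linearly in $\sigma_t$. But (18) also gives $Q_t\le B+C\|Y_t\|=o(\sigma_t)$, a contradiction. Hence $\sum_th_t\|u_t\|^2\le B$.

**Step 4: $v_t$ converges.** Since $e_t(W)$ converges and $v$ is bounded and Lipschitz,
$$\|u_k-u_t\|\le C(\sigma_k-\sigma_t)+o(1)$$
as $t\to\infty$, uniformly in $k\ge t$. Suppose that $\|u_t\|\ge2\epsilon$ for arbitrarily large $t$. For such $t$, we have $\|u_k\|\ge\epsilon$ whenever $0\le\sigma_k-\sigma_t\le c\epsilon$. This gives $\sum_{k\ge t}h_k\|u_k\|^2\ge c\epsilon^3$, which contradicts Step 3.

Thus $v_t\to U$, and $U\ne0$ on $\mathcal E$. By (16) and (17), $\langle v_t,\nabla M_a(W_t)\rangle\to H_a\ge\|U\|^2>0$ for every $a$. ∎

### C.3 Proof of Theorem 3.2

By Lemmas C.1 and B.1, $T_{\rm mon}<\infty$ almost surely on $\mathcal E$. It remains to verify $\mathcal E$ in each case.

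For part 1, we have $\psi_t\ge\min_aM_a(W_t)-\ln N$. On the stated event, this gives $Z_t\to0$ and $\liminf_t\psi_t/\|W_t\|>0$. By (14), $\liminf_t\|v_t\|>0$, so $\mathcal E$ holds.

For part 2, the bound $|\phi'|\le1$ gives $\|\nabla M_a\|\le\sqrt2$. Following Emmanouilidis et al. (2026a), consider the unit vector $\overline W_*=(s_rW_*)_{r\le m}/\sqrt m$. For $a=(i,j)$, put $D=W_*^\top x_i$. The inner product $\langle\nabla M_a,\overline W_*\rangle$ is an average of terms
$$\phi'_1D_{y_i}-\phi'_2D_j=\phi'_1(D_{y_i}-D_j)+(\phi'_1-\phi'_2)D_j,\qquad \phi'_1,\phi'_2\in[\alpha,1].$$
Since $|D_j|\le1$, each term is at least $\tilde\gamma=\alpha\gamma-(1-\alpha)>0$. Hence $\|v\|\ge\tilde\gamma$ everywhere.

By Lemma B.2, for every $\lambda\in(0,1]$ the iterates reach $\{Z\le\lambda\}$ almost surely. Apply parts 2 and 3 of Lemma B.3 from that time, with $F=\psi$, $g=\min\{\tilde\gamma,1\}$ and $\epsilon=1$. They give $Z_t\to0$ with probability at least $1-C\bar\eta\lambda/g^2$. Letting $\lambda\to0$ shows that $\mathbb P(\mathcal E)=1$. ∎
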